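\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Overall monotonicity and the Shapley value\\ in streaming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A streaming platform divides its subscription revenue among artists, on the basis of the revenue that each catalog of artists would raise. We show that, when the number of artists is unbounded and all monotone integer-valued revenue functions are allowed, the Shapley value is the only budget-balanced and symmetric rule that is independent of null artists and under which a new subscriber never hurts an artist. Thus, for monotone cooperative games, Young's strong monotonicity can be replaced by the null player out property and the requirement that nobody loses when \emph{everybody's} marginal contributions increase. The result fails for every fixed population of two or more artists. For budget-balanced, anonymous indices that use only streams and are independent of null artists, we show that monotonicity in subscribers and artist monotonicity together force each artist's reward to depend only on his own fans.
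\end{abstract}

\section{Introduction}

Recorded music is now mostly sold as a bundle. Listeners pay a flat fee for a catalog, and the platform has to decide how much of the proceeds each artist has earned (e.g., Shiller and Waldfogel, 2013; Alaei et al., 2022). An axiomatic literature has grown around this question, building on earlier work on museum passes (e.g., Ginsburgh and Zang, 2003; Berganti\~{n}os and Moreno-Ternero, 2025a, 2025b, 2026b; Gon\c{c}alves-Dosantos et al., 2025).

Our starting point is the study of \textit{monotonicity} by Berganti\~{n}os and Moreno-Ternero (2026a). Their axiom of \textit{overall monotonicity} asks that no artist lose when all streams increase. They prove that, under symmetry and budget balance, it leaves only equal division. To characterize the pro-rata and Shapley indices, they supplement their monotonicity axioms with additivity. This raises a question: can monotonicity take the place of additivity, and single out a rule that rewards artists for what they bring to the platform?

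The classical answer for cooperative games is due to Young (1985). He characterized the \textbf{Shapley value} by efficiency, symmetry and \textit{strong monotonicity}: a player whose marginal contributions weakly increase does not lose, whatever happens to the contributions of the others. Young pointed out that this axiom contains an independence condition. Applied in both directions, it says that a payoff depends only on the player's own contributions, and that is all his proof uses. Later work has relaxed the axiom while keeping a condition of this kind. Under \textit{weak monotonicity} (van den Brink et al., 2013), a payoff depends only on the player's contributions and the total worth. Casajus and Huettner (2014) show that, with three or more players, this leads to the mixtures of the Shapley value and equal division. Basteck and Huettner (2023) recover the Shapley value from a constrained form of marginality and further axioms.

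We assume no condition of this kind. We describe a platform by the revenue each catalog would raise, and apply the idea of overall monotonicity to contributions instead of streams. Under budget balance, the resulting axiom has three equivalent forms:

\emph{Overall monotonicity}: when the contributions of all artists weakly increase, no artist loses.

\emph{Subscriber monotonicity}: when a new user subscribes, no artist loses.

\emph{Fraud-proofness}: no group of artists profits from buying fake subscriptions, when fees are distributed in full.

\medskip

The first form says that everyone should benefit from growth, in the spirit of Moulin and Thomson (1988). The other two adapt axioms of Ghosh et al. (2025). None of them says how a gain is to be divided, or asks that a reward be the same in two different problems.

Our main result (Theorem \ref{main}) is that the Shapley value is the only rule on monotone integer-valued games that satisfies \textit{overall monotonicity}, \textit{budget balance}, \textit{symmetry} (interchangeable artists are paid equally) and \textit{independence of null artists} (deleting an artist who never contributes does not affect the others). The result extends to real-valued monotone games and, with the dummy axiom, to all TU games (Theorem \ref{tu}). Hence, on real-valued monotone games, every other rule satisfying the three basic axioms exhibits a paradox: in some situation each contribution of each player strictly increases, and yet somebody is paid less. Failures of monotonicity have long been known for particular solutions (e.g., Megiddo, 1974). This one is common to all the alternatives to the Shapley value within that class.

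Unlike Young's theorem, ours needs an unbounded supply of potential artists. For each fixed population of two or more there are other rules, even if null artists must get zero. Accordingly, the proof determines the rewards in a small game by comparing it with very large ones.

We then return to indices that use only the matrix of streams. There, subscriber monotonicity is less demanding, and we pair it with the \textit{artist monotonicity} of Berganti\~{n}os and Moreno-Ternero (2026a). Under budget balance, anonymity and independence of null artists, the two axioms imply that an artist's reward depends only on the behavior of his own fans. Adding non-unilateral manipulability characterizes the \textbf{Shapley index} without additivity (Theorem \ref{index}).

Section 2 sets out the model and the axioms. Section 3 deals with the Shapley value and Section 4 with the Shapley index. Section 5 discusses the scope of the results.

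\section{Streaming problems}

There are infinitely many potential artists, forming the set $\NN$, and infinitely many potential users. Following Berganti\~{n}os and Moreno-Ternero (2025a), a \textbf{streaming problem} $(N,M,t)$ consists of nonempty finite sets $N$ of $n$ artists and $M$ of $m$ users, and a matrix of nonnegative integers, where $t_{ij}$ counts the streams of artist $i$ by user $j$. Each user contributes one unit of revenue. The \textit{list} of user $j$ is $L^j=\{i:t_{ij}>0\}$, assumed nonempty. The \textit{fans} of artist $i$ are $F_i=\{j:t_{ij}>0\}$. An \textbf{index} assigns a nonzero vector $I(N,M,t)\in\mathbb{R}^N_+$ to each problem. The \textbf{Shapley index} gives artist $i$ the amount $\sum_{j\in F_i}1/|L^j|$. The \textbf{user-centric index} gives him $\sum_{j\in M}\left(t_{ij}/\sum_{k}t_{kj}\right)$.

To speak of contributions, suppose that each user has a family of catalogs $S\subseteq N$ for which she would subscribe. The family contains $N$, does not contain $\varnothing$, and is closed under adding artists. Let $v(S)$ be the number of users who would subscribe for $S$. Then $v$ is integer-valued and monotone, with $v(\varnothing)=0$. We call any pair $(N,v)$ with these properties a \textbf{subscription game}, allowing $v=0$. Every subscription game arises from some users: let user $j=1,\dots,v(N)$ subscribe when $v(S)\geq j$. The games of Berganti\~{n}os and Moreno-Ternero (2025a) are those in which each user insists on her whole list.

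The \textit{contribution} of artist $i$ to $S$ is
\[
\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\}).
\]
Inequalities between set functions are pointwise. Artist $i$ is \textit{null} if $\partial_iv=0$. We write $v\preceq v'$ if $\partial_iv\leq\partial_iv'$ for every $i$, that is, if $v'-v$ is monotone. For a finite set $C$, let $e_C(S)=|S\cap C|$, and let $u_C(S)$ be $1$ if $C\subseteq S$ and $0$ otherwise. We write $e_i$ for $e_{\{i\}}$ and $x^+$ for $\max\{x,0\}$.

A \textbf{rule} assigns a vector $\varphi(N,v)\in\mathbb{R}^N$ to each subscription game. The \textbf{Shapley value} $Sh$ (Shapley, 1953) gives each artist his expected contribution to his predecessors in a uniformly random order. It is linear, and it divides the worth of $u_C$ equally among the members of $C$. When each user insists on her whole list, it coincides with the Shapley index.

\begin{example}\label{ex}
Let $N=\{1,2,3\}$. One user subscribes if artist 1 is available, and another if artist 2 or artist 3 is available. The Shapley value is $(1,\frac12,\frac12)$. Equal division among non-null artists gives $(1,0,0)$ before the second user arrives and $(\frac23,\frac23,\frac23)$ afterwards. Under this rule, her arrival hurts artist 1, and artists 2 and 3 would profit from paying her fee themselves.
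\end{example}

\subsection{Monotonicity axioms}

The first axiom applies only when no artist becomes less productive.

\textbf{Overall monotonicity.} If $v\preceq v'$, then $\varphi(N,v)\leq\varphi(N,v')$.

\medskip
The second concerns the arrival of one user.

\textbf{Subscriber monotonicity.} If $v$ and $w$ are subscription games and $w(N)=1$, then $\varphi(N,v)\leq\varphi(N,v+w)$.

\medskip
The third says that fake users never earn a group of artists more than they pay in.

\textbf{Fraud-proofness.} If $v$ and $w$ are subscription games and $S\subseteq N$, then
\[
\sum_{i\in S}\big(\varphi_i(N,v+w)-\varphi_i(N,v)\big)\leq w(N).
\]

\subsection{Extra axioms}

The remaining axioms are standard. The last one is the null player out property of Derks and Haller (1999).

\textbf{Budget balance.} $\sum_{i\in N}\varphi_i(N,v)=v(N)$.

\textbf{Symmetry.} If $v(S\cup\{i\})=v(S\cup\{k\})$ for all $S\subseteq N\setminus\{i,k\}$, then $\varphi_i(N,v)=\varphi_k(N,v)$.

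\textbf{Independence of null artists.} If $i$ is null, then $\varphi_k(N,v)=\varphi_k(N\setminus\{i\},v)$ for all $k\in N\setminus\{i\}$, where the second game is the restriction of the first.

\begin{remark}\label{equiv}
Under budget balance, the three monotonicity axioms are equivalent. The first two are equivalent because a subscription game $w$ is a sum of $w(N)$ one-user games. Overall monotonicity and budget balance give fraud-proofness, and the converse follows by taking $S=N\setminus\{i\}$. Ghosh et al. (2025) relate the last two axioms for streaming matrices.
\end{remark}

\section{Characterizations of the Shapley value}

Our plan is to show that no artist $k$ gets more than his Shapley value. We attach many newcomers to the other artists. Some newcomers contribute as $k$ does. The rest contribute as in certain symmetric games, where rewards are known. These contributions add up to a constant, so the original artists hardly matter in catalogs where the groups of newcomers are evenly represented. We alter the game at the unbalanced catalogs so that the original artists hardly matter anywhere. Then they cannot finance an overpayment to the newcomers. The difficult step is to show that the newcomers lose almost nothing from the alteration.

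\subsection{Auxiliary results}

In this subsection, $\varphi$ satisfies \textit{budget balance}, \textit{symmetry}, \textit{independence of null artists} and \textit{overall monotonicity}.

We extend a game $(N,v)$ to all subsets of $\NN$ by $v(S)=v(S\cap N)$. A \textit{carrier} of $v$ is a finite set outside which all artists are null. By budget balance and independence of null artists, null artists get zero, and rewards do not depend on which carrier is taken as the set of artists. We can therefore write $\varphi_i(v)$ for every $i\in\NN$.

The second part of our first lemma allows us, when comparing two games, to ignore the artists who are absent from the second one.

\begin{lemma}\label{compare}
Let $v$ and $v'$ be subscription games.

$(a)$ If $\partial_iv\geq c$ for an integer $c\geq0$, then $\varphi_i(v)\geq c$.

$(b)$ If $Z$ is a carrier of $v'$ and $\partial_iv\leq\partial_iv'$ for all $i\in Z$, then $\varphi_i(v)\leq\varphi_i(v')$ for all $i\in Z$.
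\end{lemma}

\begin{proof}
$(a)$ We have $ce_i\preceq v$ and $\varphi_i(ce_i)=c$.

$(b)$ Let $D$ be the set of artists outside $Z$ who are not null in $v$. Put $c=v(\NN)$ and $v''=v'+ce_D$. By overall monotonicity, $\varphi_i(v'')\geq\varphi_i(v')$ for $i\in Z$. By $(a)$, $\varphi_i(v'')\geq c$ for $i\in D$. These lower bounds add up to $v''(\NN)$, so all of them hold with equality. As $v\preceq v''$, we get $\varphi_i(v)\leq\varphi_i(v'')=\varphi_i(v')$ for $i\in Z$.
\end{proof}

Fix a finite set $B$ of artists. We shall give each of them arbitrarily many exclusive subscribers. Call an integer-valued set function $w$, with a finite carrier and $w(\varnothing)=0$, \textit{admissible} if $\partial_iw\geq0$ for all $i\notin B$. Let $\beta(w)$ be the least nonnegative integer such that $\partial_bw\geq-\beta(w)$ for all $b\in B$. Then $w+ce_B$ is a subscription game for every integer $c\geq\beta(w)$. Define
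\[
\cost(w)=w(\NN)+|B|\,\beta(w),\qquad
\psi_i(w)=\lim_{c\to\infty}\varphi_i(w+ce_B)\quad(i\notin B).
\]
The sequence is nondecreasing by overall monotonicity. Part $(a)$ below shows that its limit is finite.

\begin{lemma}\label{psi}
Let $w$, $w'$ and $d$ be admissible.

$(a)$ $\psi(w)\geq0$ and $\sum_{i\notin B}\psi_i(w)\leq\cost(w)$.

$(b)$ $\psi(w+d)\geq\psi(w)$ and $\sum_{i\notin B}\big(\psi_i(w+d)-\psi_i(w)\big)\leq\cost(d)$.

$(c)$ Let $B\cup Z$ be a carrier of $w'$, with $Z\cap B=\varnothing$. If $\partial_iw\leq\partial_iw'$ for all $i\in Z$, then $\psi_i(w)\leq\psi_i(w')$ for all $i\in Z$.

$(d)$ Let $i,k\notin B$, and let $z$ be a subscription game with carrier $B\cup\{k\}$. If $\partial_iw\geq\partial_kz$, then $\psi_i(w)\geq\varphi_k(z)$.
\end{lemma}

\begin{proof}
$(a)$ By Lemma \ref{compare}$(a)$, all rewards in $w+ce_B$ are nonnegative, and each member of $B$ gets at least $c-\beta(w)$. This leaves at most $\cost(w)$ for the others.

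$(b)$ We have $w+ce_B\preceq w+d+(c+\beta(d))e_B$, and the total revenues of these games differ by $\cost(d)$. Apply overall monotonicity and budget balance, and let $c\to\infty$.

$(c)$ Choose an integer $c'\geq0$ with $\partial_bw\leq\partial_bw'+c'$ for all $b\in B$. Apply Lemma \ref{compare}$(b)$ to $w+ce_B$ and $w'+(c+c')e_B$, and let $c\to\infty$.

$(d)$ The function $g=\partial_kz$ is nonnegative and depends only on $S\cap B$. By overall monotonicity, $\varphi_k(z)\leq\psi_k(z)$. If $i=k$, then $w-z$ is admissible and $(b)$ applies. If $i\neq k$, then
\[
\psi_k(z)\leq\psi_k(g\,e_{\{i,k\}})=\psi_i(g\,e_{\{i,k\}})\leq\psi_i(g\,e_i)\leq\psi_i(w),
\]
where products are pointwise. The four steps use, in order, $(b)$, symmetry, $(c)$ with $Z=\{i\}$, and $(b)$.
\end{proof}

Symmetry does not make $\psi$ invariant under renaming artists, so we average. Fix a finite set $\Omega$ disjoint from $B$, and let $\Pi$ be the group of permutations of $\NN$ that fix every artist outside $\Omega$. For $\pi\in\Pi$, define $\pi w$ by $(\pi w)(\pi(S))=w(S)$, and put
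\[
\bar\psi_i(w)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\psi_{\pi(i)}(\pi w).
\]
Each $\pi\in\Pi$ fixes $B$ pointwise. Hence all four parts of Lemma \ref{psi} hold for $\bar\psi$. In addition, $\bar\psi_{\pi(i)}(\pi w)=\bar\psi_i(w)$ for all $\pi\in\Pi$.

We now define balanced catalogs. Let $q$ and $\ell$ be powers of two, and let $K=q\ell$. Let $X$ and $Y$ be disjoint sets of $K$ artists each. For a catalog $S$, write $x=|S\cap X|$ and $y=|S\cap Y|$, and put
\[
\lambda(S)=\Big\lfloor\frac{x+y}{2\ell}\Big\rfloor,\qquad
\theta_{X,Y}(S)=\begin{cases}1&\text{if }\min\{x,y\}\geq(\lambda(S)-1)\ell,\\0&\text{otherwise.}\end{cases}
\]
Since $|x-y|=x+y-2\min\{x,y\}$ and $2\ell\lambda(S)\leq x+y<2\ell(\lambda(S)+1)$,
\begin{equation}\label{theta}
\theta_{X,Y}(S)=1\ \Rightarrow\ |x-y|<4\ell,\qquad
\theta_{X,Y}(S)=0\ \Rightarrow\ |x-y|>2\ell.
\end{equation}
Moreover, adding an artist to $S$ cannot lower $\theta_{X,Y}$ unless it raises $\lambda$.

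The next lemma says that Lemma \ref{psi}$(d)$ remains almost true for an artist who contributes only to balanced catalogs, provided that the artists in $X\cup Y$ have a few extra subscribers. The proof superposes many copies of the same perturbation. This idea comes from Neyman's (1977) proof that continuous linear values of non-atomic games are diagonal. Here linearity is not available, and Lemma \ref{psi}$(c)$ is what lets us return from many copies to one.

\begin{lemma}\label{diag}
Let $H\geq0$ be an integer. Let $Z\subseteq\Omega$ satisfy $|\Omega\setminus Z|\geq2K$, and let $X,Y\subseteq Z$ be disjoint sets of size $K$. There is a subscription game $W$, with carrier $X\cup Y$ and $W(\NN)=2Hq^3$, that has the following property.

Let $z$ be a subscription game with carrier $B\cup\{k\}$, where $k\notin B$ and $g=\partial_kz\leq H$. Let $w$ be admissible with carrier $B\cup Z$, and let $i\in Z\setminus(X\cup Y)$. If
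\[
\partial_iw\geq g\,\theta_{X,Y}\qquad\text{and}\qquad\partial_pw\geq\partial_pW\ \text{ for all }p\in X\cup Y,
\]
then
\[
\bar\psi_i(w)\geq\varphi_k(z)-\frac{(1+|B|)Hq^3}{K}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: many partitions.} Write $2K=2^r$. Identify $T=X\cup Y$ with the vector space $\mathbb{F}_2^r$, in such a way that $X=\{p:a^0\cdot p=0\}$ for some $a^0\neq0$. For each of the $2K-1$ nonzero vectors $a$, let
\[
X_a=\{p\in T:a\cdot p=0\},\qquad Y_a=T\setminus X_a,\qquad\theta_a=\theta_{X_a,Y_a}.
\]
Sums over $a$ run over the nonzero vectors. All these partitions have the same function $\lambda$. By Parseval's identity, for every $S$,
\[
\sum_a\big(|S\cap X_a|-|S\cap Y_a|\big)^2=\sum_a\Big(\sum_{p\in S\cap T}(-1)^{a\cdot p}\Big)^2\leq2K\,|S\cap T|\leq4K^2.
\]
Together with (\ref{theta}), this gives
\begin{equation}\label{few}
\sum_a\big(1-\theta_a(S)\big)\leq q^2\qquad\text{for every }S.
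\end{equation}
It follows that, for any constants $c_a\in[0,H]$,
\begin{equation}\label{mono}
Hq^2\lambda+\sum_ac_a\theta_a\quad\text{is a monotone set function.}
\end{equation}
Indeed, if adding an artist leaves $\lambda$ unchanged, no $\theta_a$ falls. If it raises $\lambda$, at most $q^2$ of them fall, by (\ref{few}).

We have $\theta_a(\varnothing)=\theta_a(\NN)=1$, $\lambda(\varnothing)=0$ and $\lambda(\NN)=q$. Hence, by (\ref{mono}),
\[
W=2Hq^2\lambda-H\sum_a(1-\theta_a)
\]
is a subscription game with carrier $T$ and $W(\NN)=2Hq^3$. It does not depend on $z$, $w$ or $i$.

\textit{Step 2: one artist for each partition.} Let $z$, $w$ and $i$ be as in the statement. Put $i_{a^0}=i$, and choose distinct artists $i_a\in\Omega\setminus Z$ for the other nonzero $a$. Define
\[
V=Hq^2\lambda+\sum_ag\,e_{i_a}\theta_a,\qquad
D=Hq^2\lambda-\sum_a(H-g\,e_{i_a})(1-\theta_a).
\]
Both are admissible. For the artists in $T$, this follows from (\ref{mono}), because $g\,e_{i_a}$ takes values in $[0,H]$ and does not depend on $S\cap T$. For artist $i_a$, the two contributions are $g\theta_a$ and $g(1-\theta_a)$. Furthermore,
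\begin{equation}\label{sum}
V+D=W+\sum_ag\,e_{i_a}.
\end{equation}
We have $D(\NN)=Hq^3$. As $|\partial_bg|\leq H$ for $b\in B$, (\ref{few}) gives $\beta(D)\leq Hq^2$. Thus $\cost(D)\leq(1+|B|)Hq^3$.

By (\ref{sum}) and Lemma \ref{psi}$(d)$, $\bar\psi_{i_a}(V+D)\geq\varphi_k(z)$ for each $a$. By Lemma \ref{psi}$(b)$,
\begin{equation}\label{avg}
\sum_a\bar\psi_{i_a}(V)\geq(2K-1)\varphi_k(z)-(1+|B|)Hq^3.
\end{equation}
Let $\Gamma$ be an invertible $r\times r$ matrix over $\mathbb{F}_2$. The permutation that sends $p\in T$ to $\Gamma p$, sends $i_a$ to $i_{(\Gamma^{\top})^{-1}a}$, and fixes all other artists belongs to $\Pi$ and leaves $V$ unchanged. These permutations act transitively on the artists $i_a$. So all the terms on the left of (\ref{avg}) are equal. As $2K-1\geq K$,
\[
\bar\psi_i(V)\geq\varphi_k(z)-\frac{(1+|B|)Hq^3}{K}.
\]

\textit{Step 3: back to $w$.} We compare contributions on $Z$. For artist $i$, we have $\partial_iV=g\,\theta_{X,Y}\leq\partial_iw$. For $p\in T$, (\ref{sum}) gives $\partial_pV\leq\partial_p(V+D)=\partial_pW\leq\partial_pw$. The other members of $Z$ are null in $V$. By Lemma \ref{psi}$(c)$, $\bar\psi_i(w)\geq\bar\psi_i(V)$.
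\end{proof}

\subsection{Subscription games}

We can now prove the main result.

\begin{theorem}\label{main}
A rule on subscription games satisfies budget balance, symmetry, independence of null artists and overall monotonicity if and only if it is the Shapley value. The same holds with subscriber monotonicity, or fraud-proofness, in place of overall monotonicity.
\end{theorem}

\begin{proof}
The Shapley value clearly satisfies the four axioms, and the last sentence follows from Remark \ref{equiv}. Let $\varphi$ satisfy the four axioms. Let $(N,v)$ be a subscription game, $k\in N$ and $B=N\setminus\{k\}$. By budget balance, it suffices to prove that $\varphi_k(v)\leq Sh_k(v)$.

\textit{Step 1: completing the contribution of $k$ to a constant.} Expand $v$ in the basis of unanimity games. For $C\subseteq B$, let $\delta_C$ be the coefficient of $u_{C\cup\{k\}}$, which is an integer. Then
\[
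\partial_kv=\sum_{C\subseteq B}\delta_Cu_C,\qquad Sh_k(v)=\sum_{C\subseteq B}\frac{\delta_C}{|C|+1}.
\]
For each $C\subseteq B$, let
\[
z_C=\delta_C^+\,e_{C\cup\{k\}}-\delta_C\,u_{C\cup\{k\}}.
\]
Whatever the sign of $\delta_C$, this is a subscription game. The members of $C\cup\{k\}$ are interchangeable in it, and all other artists are null. Hence
\[
g_C:=\partial_kz_C=\delta_C^+-\delta_Cu_C\geq0,\qquad
\gamma_C:=\varphi_k(z_C)=\delta_C^+-\frac{\delta_C}{|C|+1}\geq0.
\]
With $H=\sum_C\delta_C^+$, we obtain
\begin{equation}\label{const}
\partial_kv+\sum_Cg_C=H,\qquad Sh_k(v)+\sum_C\gamma_C=H.
\end{equation}
In particular, $\sum_Cg_C\leq H$.

\textit{Step 2: a large game.} Let $q$ be a power of two, $\ell=q^4$ and $K=q\ell$. Outside $N$, choose pairwise disjoint sets of artists: a set $A$ of size $K$ and, for each $C\subseteq B$, a set $A_C$ of size $K+\ell$. Let $Z$ be their union. Let $\Omega$ consist of $Z$ and $2K$ further artists outside $N$.

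Split each $A_C$ into $q+1$ blocks of size $\ell$. For a block $E\subseteq A_C$, let $W_E$ be the game that Lemma \ref{diag} provides for $X=A_C\setminus E$ and $Y=A$. Let $\rho(s)=\max\{-5\ell,\min\{s,5\ell\}\}$, and define
\[
G_0=He_A+\sum_{C\subseteq B}g_C\cdot\rho(e_{A_C}-e_A),\qquad G=G_0+\sum_EW_E,
\]
where the last sum runs over all $2^{|B|}(q+1)$ blocks.

Adding an artist $i\in A$ lowers each term $\rho(e_{A_C}-e_A)$ by at most one. So, by (\ref{const}),
\begin{equation}\label{inA}
\partial_iG_0\geq H-\sum_Cg_C=\partial_kv\geq0\qquad(i\in A).
\end{equation}
Now let $i$ belong to a block $E\subseteq A_C$, and let $S$ be a catalog without $i$. Then $\partial_iG_0(S)=g_C(S)\big(\rho(s+1)-\rho(s)\big)\geq0$, where $s=|S\cap A_C|-|S\cap A|$. If $\theta_{A_C\setminus E,A}(S)=1$, then (\ref{theta}) and $|S\cap E|<\ell$ give $-4\ell<s<5\ell$, so $\rho(s+1)-\rho(s)=1$. Therefore
\begin{equation}\label{inE}
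\partial_iG_0\geq g_C\,\theta_{A_C\setminus E,A}\geq0\qquad(i\in E\subseteq A_C).
\end{equation}
Thus $G$ is admissible, with carrier $B\cup Z$. Moreover, $\partial_pG\geq\partial_pG_0$ and $\partial_pG\geq\partial_pW_E$ for every $p\in Z$ and every block $E$.

\textit{Step 3: the newcomers' total reward.} By (\ref{inA}) and Lemma \ref{psi}$(d)$, $\bar\psi_i(G)\geq\varphi_k(v)$ for $i\in A$. By (\ref{inE}) and Lemma \ref{diag}, $\bar\psi_i(G)\geq\gamma_C-(1+|B|)Hq^3/K$ for $i\in A_C$. Since $K\leq|A_C|\leq2K$,
\begin{equation}\label{lower}
\sum_{i\in Z}\bar\psi_i(G)\geq K\Big(\varphi_k(v)+\sum_C\gamma_C\Big)-2^{|B|+1}(1+|B|)Hq^3.
\end{equation}
On the other hand, $G(\NN)\leq HK+H\ell+2^{|B|+2}Hq^4$. For $b\in B$, we have $|\partial_bG|\leq5\ell\sum_C|\partial_bg_C|\leq10\ell H$. By Lemma \ref{psi}$(a)$,
\begin{equation}\label{upper}
\sum_{i\in Z}\bar\psi_i(G)\leq HK+(1+10|B|)H\ell+2^{|B|+2}Hq^4.
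\end{equation}
Combine (\ref{lower}) and (\ref{upper}), divide by $K=q^5$, and use (\ref{const}). This gives
\begin{equation}\label{rate}
\varphi_k(v)-Sh_k(v)\leq\frac Hq\Big(1+10|B|+2^{|B|+1}(3+|B|)\Big).
\end{equation}
As $q$ can be arbitrarily large, $\varphi_k(v)\leq Sh_k(v)$.
\end{proof}

\begin{remark}\label{indep}
None of the four axioms can be dropped.

Twice the Shapley value violates only budget balance.

Paying each artist $i$ his contribution to $\{k\in N:k<i\}$ violates only symmetry.

Equal division among non-null artists violates only overall monotonicity (see Example \ref{ex}).

Finally, let $\tau_{ik}(v)=\min\big\{v(\{i\}),\,|v(\{i,k\})-v(\{i\})-v(\{k\})|\big\}$ and
\[
\varphi_k(N,v)=Sh_k(N,v)+\frac1{2n\cdot n!}\sum_{i\in N\setminus\{k\}}\big(\tau_{ik}(v)-\tau_{ki}(v)\big).
\]
This rule is budget balanced and symmetric, and it gives zero to null artists. To check overall monotonicity, add a monotone game $w$ to $v$ and let $\mu=\max_S\partial_kw(S)$. Then $Sh_k$ rises by at least $\mu/n!$, each $\tau_{ik}$ falls by at most $\mu$, and each $\tau_{ki}$ rises by at most $\mu$. So $\varphi_k$ does not fall. For every $n\geq2$, the rule differs from the Shapley value at $e_i+u_{\{i,k\}}$. It violates only independence of null artists.
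\end{remark}

The last example shows that the theorem has no exact counterpart for a fixed population. It does have an approximate one.

\begin{corollary}
Fix $N$. Let $\varphi$ be defined on the subscription games with artist set $N$, satisfy budget balance, symmetry and overall monotonicity, and give zero to null artists. Then $|\varphi_k(N,v)-Sh_k(N,v)|\leq c\,n^{-1/5}$ for all $k\in N$, where $c$ depends only on the restriction of $v$ to its non-null artists.
\end{corollary}

\begin{proof}
Let $k$ be non-null, and let $B$ be the set of the other non-null artists. The derivation of (\ref{rate}) uses only games with carrier in $B\cup\{k\}\cup\Omega$, and $|\Omega|\leq(2^{|B|+1}+3)q^5$. Taking the largest power of two $q$ for which these artists fit in $N$ gives the upper bound on $\varphi_k-Sh_k$. If there is no such $q$, then $n$ is bounded in terms of $|B|$, and $\varphi_k\leq v(N)$ suffices. The lower bound follows from budget balance.
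\end{proof}

\subsection{General cooperative games}

A TU game is any real-valued $v$ on the subsets of $N$ with $v(\varnothing)=0$. Overall monotonicity and the extra axioms are defined as before. The \textbf{dummy} axiom requires $\varphi_i(N,v)=c$ whenever $\partial_iv$ is constant and equal to $c$.

\begin{theorem}\label{tu}
Let the set of players range over all nonempty finite subsets of $\NN$.

$(a)$ A rule on monotone TU games satisfies budget balance, symmetry, independence of null artists and overall monotonicity if and only if it is the Shapley value. This remains true if overall monotonicity is required only when $\partial_iv(S)<\partial_iv'(S)$ for all $i\in N$ and all $S\subseteq N$.

$(b)$ A rule on all TU games satisfies those four axioms and the dummy axiom if and only if it is the Shapley value.
\end{theorem}

\begin{proof}
Only uniqueness needs a proof.

$(a)$ We first show that the weaker requirement implies overall monotonicity. Let $v\preceq v'$ and $\varepsilon>0$. Then $\varphi(N,v'+\varepsilon e_N)$ is at least $\varphi(N,v)$ and at least $\varphi(N,v')$. By the second inequality and budget balance, its coordinate $i$ is at most $\varphi_i(N,v')+n\varepsilon$. Letting $\varepsilon\to0$ gives $\varphi(N,v)\leq\varphi(N,v')$.

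For each positive integer $p$, the rule $(N,w)\mapsto p\,\varphi(N,w/p)$ on subscription games satisfies the axioms of Theorem \ref{main}. Hence $\varphi=Sh$ on monotone games with rational values. For any monotone $v$, the game $v_p=(\lfloor pv\rfloor+e_N)/p$ has rational values and satisfies $v\preceq v_p$. So $\varphi(N,v)\leq Sh(N,v_p)$, which tends to $Sh(N,v)$. Budget balance gives equality.

$(b)$ Suppose that $\partial_iv$ is constant and equal to $c$. The games $v$ and $v-ce_i$ are comparable under $\preceq$. By budget balance and the dummy axiom, the players other than $i$ get the same total in both. So each of them gets the same amount in both. As $i$ is null in $v-ce_i$, deleting $i$ from $v$ does not affect the others.

It follows that, for each $c>0$, the rule $\varphi^c_i(N,w)=\varphi_i(N,w-ce_N)+c$ on monotone games is independent of null artists. It also satisfies the other axioms in $(a)$, so it is the Shapley value. Thus $\varphi(N,w-ce_N)=Sh(N,w-ce_N)$. Every TU game has this form for some monotone $w$ and some $c>0$.
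\end{proof}

\begin{remark}
The dummy axiom is needed in $(b)$. Start from the Shapley value. If $v(N)\geq0$, replace its negative entries by zero and scale down the positive ones to balance the budget. If $v(N)<0$, do the same with the signs reversed. Each resulting payoff is nondecreasing in every entry of the Shapley value, so this rule satisfies the other four axioms.
\end{remark}

\section{A characterization of the Shapley index}

A platform may observe only streams. Theorem \ref{main} does not apply to that case, because its proof involves users who regard some artists as substitutes. We show that artist monotonicity can make up for the smaller domain. We use the following axioms for indices.

\textbf{Subscriber monotonicity.} Adding a user to a problem lowers the index of no artist.

\textbf{Artist monotonicity} (Berganti\~{n}os and Moreno-Ternero, 2026a). If row $i$ of $t$ weakly increases and the other rows are unchanged, then $I_i$ does not fall and no $I_k$ with $k\neq i$ rises.

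\textbf{Budget balance.} $\sum_{i\in N}I_i(N,M,t)=m$.

\textbf{Anonymity.} Renaming the users leaves the index unchanged, and renaming the artists renames its coordinates accordingly.

\textbf{Independence of null artists.} Deleting an artist with no streams leaves the index of the others unchanged.

\textbf{Non-unilateral manipulability} (Berganti\~{n}os and Moreno-Ternero, 2025b). If some positive entries of row $i$ increase and all other entries of $t$ are unchanged, then $I_i$ does not rise.

\begin{theorem}\label{index}
Let $I$ satisfy budget balance, anonymity, independence of null artists, subscriber monotonicity and artist monotonicity.

$(a)$ The index of an artist with at least one fan does not change when all users who are not his fans are deleted.

$(b)$ $I$ agrees with the Shapley index at every problem in which each user streams all the artists in her list equally often.

$(c)$ $I$ satisfies non-unilateral manipulability if and only if it is the Shapley index, which satisfies all six axioms.
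\end{theorem}

\begin{proof}
Artists with no streams get zero and can be added at will. We may therefore identify a problem with its collection of users and their streams. We write $+$ for the union of disjoint collections.

$(a)$ We begin with a claim. Let $P$ be a problem in which $k$ is streamed and $k'$ is not. Let $Q$ be a nonempty collection of new users, all of whom stream $k'$ and none of whom streams $k$. Then
\begin{equation}\label{new}
I_k(P+Q)=I_k(P).
\end{equation}
To see this, obtain $Q^0$ from $Q$ by erasing all streams except those of $k'$. By subscriber monotonicity, $I_i(P+Q^0)\geq I_i(P)$ for $i\neq k'$, and $I_{k'}(P+Q^0)\geq I_{k'}(Q^0)=|Q|$. By budget balance, these are equalities. Now restore the erased streams, one artist at a time. Row $k$ never changes, so artist monotonicity gives $I_k(P+Q)\leq I_k(P+Q^0)=I_k(P)$. Subscriber monotonicity gives the reverse inequality.

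Consider a problem $F+R$, where $F$ consists of the fans of $k$ and $R$ of the remaining users. Take new artists $k_1,\dots,k_p$. For each $s\leq p$, let $F^s$ be a copy of $F$, made of new users, in which $k_s$ replaces $k$. Put $Q=F^1+\dots+F^p$. Repeated use of (\ref{new}) gives
\[
I_k(F+R+Q)=I_k(F+R),\qquad I_k(F+Q)=I_k(F).
\]
Exchanging $k$ with $k_s$, and $F$ with $F^s$, leaves both $F+Q$ and $F+R+Q$ unchanged. By anonymity, each of $k,k_1,\dots,k_p$ therefore gains $I_k(F+R)-I_k(F)$ when $R$ is added to $F+Q$. No artist loses, and the gains add up to $|R|$. Hence
\[
0\leq(p+1)\big(I_k(F+R)-I_k(F)\big)\leq|R|.
\]
As $p$ is arbitrary, $I_k(F+R)=I_k(F)$.

$(b)$ We use induction on $m$, in the manner of Young (1985). An artist with no fans gets zero. An artist $k$ with $\varnothing\neq F_k\neq M$ gets his Shapley index, by $(a)$ and the induction hypothesis. (There is no such artist when $m=1$.) The remaining artists are streamed by all users, so their rows coincide. Both indices treat them equally, and by budget balance both give them the same total.

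$(c)$ The Shapley index satisfies artist monotonicity, because adding $i$ to a list gives him a share of that user's fee and lowers the other shares. The other five axioms are immediate. For the converse, we borrow a step from the proof of Theorem 2 in Berganti\~{n}os and Moreno-Ternero (2026a). If positive entries of row $i$ increase, then $I_i$ is unchanged, by artist monotonicity and non-unilateral manipulability. No other coordinate rises, so by budget balance none changes. Thus $I$ is unaffected when every positive entry of $t$ is replaced by $1$, and $(b)$ applies.
\end{proof}

Compared with Theorem 2 in Berganti\~{n}os and Moreno-Ternero (2026a), part $(c)$ weakens additivity to subscriber monotonicity. In exchange, it strengthens symmetry to anonymity, and the null artist axiom to independence of null artists.

\begin{remark}
Both monotonicity axioms and non-unilateral manipulability are needed to single out the Shapley index.

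The user-centric index violates only non-unilateral manipulability.

The index $I_i=m|F_i|/\sum_k|F_k|$ violates only subscriber monotonicity.

Finally, among the allocations $x$ obtained by dividing each user's fee within her list, select the one that minimizes $\sum_ix_i^2$. This is the solution of Dutta and Ray (1989). It is subscriber monotonic, by a known argument (compare Segal-Halevi and Sziklai, 2019). At the optimum, each user pays only the worst-paid artists in her list. Suppose that a new user makes a nonempty set $D$ of artists lose, and no others. Every user who paid a member of $D$ before now pays only members of $D$. So the total of $D$ has not fallen, a contradiction. With lists $\{1\}$ and $\{1,2\}$, this index gives $(1,1)$, so it is not the Shapley index. It violates only artist monotonicity.
\end{remark}

\section{Conclusions}

Overall monotonicity in streams leads to equal division, because streams can grow while revenue stays fixed. We have shown that overall monotonicity in contributions leads instead to the Shapley value, given budget balance, symmetry and independence of null artists. Shapley's additivity and Young's marginality are then both consequences of the requirement that a new subscriber hurt nobody.

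Three assumptions delimit this conclusion. First, the number of artists must be unbounded, as Remark \ref{indep} shows. Second, Theorem \ref{main} concerns rules that depend only on the revenue function and are defined for all subscription games. Indices based on streams, such as the user-centric index, fall outside it and are covered by Theorem \ref{index}. Third, fraud-proofness is equivalent to subscriber monotonicity because fees are distributed in full. If the platform keeps a commission, fraud-proofness is weaker and admits further methods (Ghosh et al., 2025). Describing all the fraud-proof rules on subscription games for a given commission is a problem we leave open.

\begin{thebibliography}{99}

\bibitem{A22} Alaei, S., Makhdoumi, A., Malekian, A., Peke\v{c}, S., 2022. Revenue-sharing allocation strategies for two-sided media platforms: pro-rata vs. user-centric. Management Science 68, 8699-8721.

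\bibitem{BH23} Basteck, C., Huettner, F., 2023. Coalitional manipulations and immunity of the Shapley value. arXiv:2310.20415.

\bibitem{BM25a} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025a. Revenue sharing at music streaming platforms. Management Science 71, 8319-8335.

\bibitem{BM25b} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025b. The Shapley index for music streaming platforms. Information Economics and Policy 71, 101142.

\bibitem{BM26a} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026a. Monotonicity in streaming problems. arXiv:2610.25167.

\bibitem{BM26b} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026b. New methods to compensate artists in music streaming platforms. Games and Economic Behavior 159, 131-143.

\bibitem{CH14} Casajus, A., Huettner, F., 2014. Weakly monotonic solutions for cooperative games. Journal of Economic Theory 154, 162-172.

\bibitem{DH99} Derks, J., Haller, H., 1999. Null players out? Linear values for games with variable supports. International Game Theory Review 1, 301-314.

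\bibitem{DR89} Dutta, B., Ray, D., 1989. A concept of egalitarianism under participation constraints. Econometrica 57, 615-635.

\bibitem{G25} Ghosh, A., Neoh, T.Y., Teh, N., Tyrovolas, G., 2025. Fraud-proof revenue division on subscription platforms. arXiv:2511.04465.

\bibitem{GZ03} Ginsburgh, V., Zang, I., 2003. The museum pass game and its value. Games and Economic Behavior 43, 322-325.

\bibitem{GMS25} Gon\c{c}alves-Dosantos, J.C., Mart\'{\i}nez, R., S\'{a}nchez-Soriano, J., 2025. Measuring success in streaming platforms. Journal of Economic Behavior \& Organization 232, 106941.

\bibitem{M74} Megiddo, N., 1974. On the nonmonotonicity of the bargaining set, the kernel and the nucleolus of a game. SIAM Journal on Applied Mathematics 27, 355-358.

\bibitem{MT88} Moulin, H., Thomson, W., 1988. Can everyone benefit from growth? Two difficulties. Journal of Mathematical Economics 17, 339-345.

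\bibitem{N77} Neyman, A., 1977. Continuous values are diagonal. Mathematics of Operations Research 2, 338-342.

\bibitem{SS19} Segal-Halevi, E., Sziklai, B., 2019. Monotonicity and competitive equilibrium in cake-cutting. Economic Theory 68, 363-401.

\bibitem{S53} Shapley, L.S., 1953. A value for $n$-person games. In: Kuhn, H.W., Tucker, A.W. (Eds.), Contributions to the Theory of Games II. Princeton University Press, 307-317.

\bibitem{SW13} Shiller, B., Waldfogel, J., 2013. The challenge of revenue sharing with bundled pricing: an application to music. Economic Inquiry 51, 1155-1165.

\bibitem{BFJ13} van den Brink, R., Funaki, Y., Ju, Y., 2013. Reconciling marginalism with egalitarianism: consistency, monotonicity, and implementation of egalitarian Shapley values. Social Choice and Welfare 40, 693-714.

\bibitem{Y85} Young, H.P., 1985. Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65-72.

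\end{thebibliography}
\end{document}
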